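# Reward-Profile Regret Bounds for Adversarial Bandit Problems with Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uchiya, Nakamura and Kudo [15] showed that a player who selects $k$ of $K$ actions per step can achieve regret $O(\sqrt{KG_{\max}\log(K/k)})$, where $G_{\max}$ is the total reward of the best fixed set. We show that the regret is governed by the rewards of the actions outside that set. If $X_1\ge\dots\ge X_K$ are the total rewards of the actions, our parameter-free algorithm **INF.M** has regret
$$O\Big(\sum_{j=1}^{K-k}\sqrt{X_{k+j}\log(1+k/j)}\Big)$$
plus an unavoidable logarithmic term. In particular, its regret is $O(\sqrt{KG_{\max}})$. The bound extends to adaptive adversaries, against which we prove a matching lower bound for every profile of total rewards. For $k\le K/2$ and $T\ge K^3$ steps with at most $s$ nonzero rewards each, we also show that the minimax regret against adaptive adversaries is $\Theta(\sqrt{ksT\log(eK/\max\{k,s\})})$.

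**Keywords:** adversarial bandit problem, multiple plays, first-order regret bound, sparse rewards

## 1 Introduction

In a multi-armed bandit problem, a player repeatedly chooses among actions and sees only the rewards of those it has chosen. The adversarial model of Auer et al. [3] allows the rewards to be arbitrary. Many applications, such as filling the advertisement slots of a web page, require several distinct actions at each step.

Uchiya, Nakamura and Kudo [15] designed **Exp3.M** for this setting and bounded its regret in terms of the total reward $G_{\max}$ of the best set. Later work determined the worst-case regret as a function of the number of steps $T$ [2, 12, 17]. Neither $G_{\max}$ nor $T$, however, says how much competition the best set faces. A catalogue in which most advertisements are rarely clicked should be easier than one in which all are about equally good.

In this paper, we determine how the regret depends on the whole list of total rewards $X_1\ge\dots\ge X_K$. For our algorithm **INF.M**, the $j$th best action outside the best set contributes $O(\sqrt{X_{k+j}\log(1+k/j)})$, apart from a logarithmic term. This removes the factor $\sqrt{\log(K/k)}$ from the main theorem of [15], together with the need to tune a parameter. The gain can also be polynomial. If $k\le K/2$ and $X_{k+j}\le Tk^2/(k+j)^2$, our leading term is $O(k\sqrt T)$, whereas the minimax bound is of order $\sqrt{kKT}$.

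Against adaptive adversaries, the leading term is optimal for every profile, even for a player who is told the profile. Against oblivious adversaries, our lower bound matches it for flat profiles, and for all profiles when $K=O(k)$. In general it is smaller by a factor of at most $O(\sqrt{\log(eK/k)})$. The same methods settle the order of the regret for sparse rewards against adaptive adversaries. To our knowledge, the profile bound, its optimality and the lower bound for sparse rewards are new even for $k=1$.

## 2 Problem Setting

Let $1\le k<K$, and put
$$r=K-k,\qquad H=\ln(eK/r).$$
At step $t=1,\dots,T$, the adversary fixes rewards $x_i(t)\in[0,1]$ for $i\in[K]=\{1,\dots,K\}$. The player selects a set $S(t)$ of $k$ actions and observes $x_i(t)$ for $i\in S(t)$. An *oblivious* adversary fixes the whole assignment of rewards in advance, as in [15]. For an *adaptive* adversary, the rewards at step $t$ are a function of $S(1),\dots,S(t-1)$.

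An algorithm $A$ collects $G_A=\sum_t\sum_{i\in S(t)}x_i(t)$. For a fixed set $U$ of $k$ actions, define
$$G(U)=E\Big[\sum_{t=1}^T\sum_{i\in U}x_i(t)\Big],\qquad R(U)=G(U)-E[G_A].$$
The *regret* is $\max_UR(U)=G_{\max}-E[G_A]$, where $G_{\max}=\max_UG(U)$. For adaptive adversaries this is often called pseudo-regret.

A *profile* is a sequence $b=(b_1\ge\dots\ge b_r\ge0)$. An adversary *respects $b$ outside $U$* if the actions outside $U$ have a fixed ordering $i_1,\dots,i_r$ such that $\sum_tx_{i_j}(t)\le b_j$ for all $j$, whatever the player does. A fixed assignment with sorted totals $X_1\ge\dots\ge X_K$ respects $b_j=X_{k+j}$ outside its best set. Our bounds use
$$\mathcal I(b)=\sum_{j=1}^r\sqrt{b_j\ln(1+k/j)}.$$
The letters $c,C$ denote positive absolute constants, and $a\lesssim a'$ means $a\le Ca'$.

## 3 Previous Works

Theorem 2 of [15] states that, for every $\gamma\in(0,1]$, **Exp3.M** with parameter $\gamma$ satisfies
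$$G_{\max}-E[G_{\mathbf{Exp3.M}}]\le(e-1)\gamma G_{\max}+\frac K\gamma\ln\frac Kk.\tag{1}$$
Tuning $\gamma$ gives $O(\sqrt{KG_{\max}\ln(K/k)})$.

In terms of $T$, Audibert, Bubeck and Lugosi [2] obtained $O(\sqrt{kKT})$, which is optimal for $k\le K/2$ [12]. Zimmert, Luo and Wei [17] found the optimal rate for $k>K/2$. Both rates can be written as $\Theta(r\sqrt{T\ln(K/r)})$.

In terms of $G_{\max}$, Audibert and Bubeck [1] removed the logarithm for $k=1$, given an upper bound on $G_{\max}$. For general $k$, the data-dependent bounds of Tsuchiya, Ito and Honda [14] include one with leading term $\sqrt{KG_{\max}\ln T}$. There are also bounds in terms of the loss $kT-G_{\max}$ [8, 14], including Zhang's recent optimal bound for $k=1$ [16]. These help when the best set is nearly perfect, and they are incomparable with ours.

For $k=1$, Bubeck, Cohen and Li [7] proved a bound with leading term $(\ln K\sum_{t,i}x_i(t)^2)^{1/2}$. It is at most $\sqrt{sT\ln K}$ when at most $s$ rewards per step are nonzero. For sparse losses, Kwon and Perchet [11] proved the bounds $O(\sqrt{sT\ln(eK/s)})$ and $\Omega(\sqrt{sT})$. Since $\prod_{j\le r}(1+k/j)=\binom Kk$, the Cauchy–Schwarz inequality gives $\mathcal I(b)^2\le\ln\binom Kk\sum_jb_j$. Thus, for binary rewards, our leading term is also at most of the order of that in [7].

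## 4 Multiple Play Version of INF

Our algorithm follows the implicit normalization scheme **INF** [1, 2]. It compares the estimated total reward of each action with a common threshold, and converts the difference into a probability by
$$f(z)=\begin{cases}\dfrac1{2(1-z)^2}&(z\le0),\\[2mm]1-\dfrac12e^{-2z-z^2}&(z\ge0).\end{cases}$$
This is a distribution function with a continuous positive density. Its left tail is that of [1]. Treating probabilities near $0$ and near $1$ differently is an idea of [17], and the right tail corresponds to the root-logarithmic regularizers of [13].

We measure the differences in units of the square root of the threshold itself, a form of self-confident tuning [4]. For $y\in(0,\infty)^K$, define the threshold $\lambda=\lambda(y)>0$ and the associated quantities by
$$\sigma=8\sqrt\lambda,\qquad z_i=\frac{y_i-\lambda}{\sigma},\qquad q_i=f(z_i),\qquad\sum_{i=1}^Kq_i=k.\tag{2}$$
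Each $z_i$ decreases from $+\infty$ to $-\infty$ as $\lambda$ grows, so the solution is unique. By the implicit function theorem, $\lambda(y)$ is continuously differentiable and increasing in each coordinate.

> **INF.M**
>
> Initialization: $y_i(1)=y_0:=128H$ for $i\in[K]$.
>
> For $t=1,2,\dots$
>
> 1. Solve (2) for $y=y(t)$. Set $\lambda_t=\lambda$ and $p_i(t)=q_i$.
> 2. Draw a set $S(t)$ of $k$ actions that contains each $i$ with probability $p_i(t)$.
> 3. Set $\hat x_i(t)=x_i(t)/p_i(t)$ for $i\in S(t)$, and $\hat x_i(t)=0$ otherwise.
> 4. Set $y(t+1)=y(t)+\hat x(t)$.

**Fig. 1.** Algorithm **INF.M**.

Step 2 takes $O(K)$ time by dependent rounding [9], as in [15]. Step 1 is a monotone equation in one unknown, and each evaluation takes $O(K)$ time. We assume that it is solved exactly. The algorithm uses $O(K)$ space.

**Theorem 1.** *If an oblivious or adaptive adversary respects $b$ outside $U$, then for every $T$, **INF.M** satisfies*
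$$R(U)\lesssim\mathcal I(b)+r\ln\frac{e(K+G(U))}r.$$
*In particular, for every assignment of rewards with totals $X_1\ge\dots\ge X_K$,*
$$G_{\max}-E[G_{\mathbf{INF.M}}]\lesssim\sum_{j=1}^{K-k}\sqrt{X_{k+j}\ln\Big(1+\frac kj\Big)}+(K-k)\ln\frac{e(K+G_{\max})}{K-k}.$$

The proof uses two lemmas. Let $Z$ have distribution function $f$, and put
$$\mu=E[Z],\qquad u(z)=E[(z-Z)_+],\qquad\psi(z)=u(z)-(z-\mu)f(z),\qquad g=f'/f.$$
Then $u'=f$, and $u(z)\ge(z-\mu)_+$ by Jensen's inequality.

**Lemma 1.**

*(a) $g\le\sqrt{8f}$. Equivalently, $f^{-1/2}$ is $\sqrt2$-Lipschitz.*

*(b) $g\le4(1-f)\sqrt{\ln(e/(1-f))}$.*

*(c) $zg(z)\le e^{-z^2}$ for $z\ge0$.*

*(d) $-1/2\le\mu\le0$ and $\psi\le g$.*

*Proof.* We have $\mu=\int_0^\infty(1-f)-1/2$, and the integral lies in $[0,1/4]$.

For $z\le0$, we have $g=2/(1-z)=\sqrt{8f}\le2\le4(1-f)$. Moreover,
$$\psi\le u-zf=\frac1{2(1-z)}+\frac{|z|}{2(1-z)^2}\le g.$$

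For $z\ge0$, we have $f\ge1/2$ and $f'=2(1+z)(1-f)\le1$, which gives (a). Claim (b) follows from $g\le4(1+z)(1-f)$ and $(1+z)^2=\ln\frac e{2(1-f)}$. Claim (c) follows from the same bound on $g$ and $2z(1+z)\le e^{2z}$. Finally, $\int_z^\infty(1-f)\le(1-f(z))/2$, so
$$\psi=(z-\mu)(1-f)+\int_z^\infty(1-f)\le(1+z)(1-f)\le g.\qquad\square$$

Let $\omega(v)=v\sqrt{\ln(1+k/v)}$, with $\omega(0)=0$. This is the geometric mean of the increasing concave functions $v$ and $v\ln(1+k/v)$. Hence it is increasing, concave and subadditive, and
$$\omega(\theta v)\le\sqrt\theta\,\omega(v)\quad(0\le\theta\le1),\qquad\sqrt{\ln2}\,\min\{v,\sqrt{kv}\}\le\omega(v)\le\sqrt{kv}.\tag{3}$$
Write $\Gamma=\sum_ig(z_i)$.

**Lemma 2.** *The initial threshold satisfies $\max\{64H,8K/k\}\le\lambda_1\le256\max\{H,K/k\}$. For every $y\in[y_0,\infty)^K$,*
$$q_i\ge8/\lambda\quad(i\in[K]),\qquad\Gamma\le10\,\omega(r).$$
*If at most $N$ actions outside $U$ have $y_i>\lambda/2$, then $\Gamma\lesssim\omega(N)+r/\sqrt\lambda$.*

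*Proof.* At $y=y(1)$, the trial value $\lambda=64H$ gives $z_i=\sqrt H$ and $1-f(z_i)<r/K$. Thus $\lambda(y)\ge\lambda_1\ge64H$. It follows that $1-z_i\le1+\sqrt\lambda/8\le\sqrt\lambda/4$, so $q_i\ge8/\lambda$. On the other hand,
$$y_i\le\lambda/2\quad\Longrightarrow\quad q_i\le128/\lambda\ \text{ and }\ g(z_i)\le32/\sqrt\lambda.\tag{4}$$
Initially $q_i=k/K$. Hence $\lambda_1\ge8K/k$, and either $\lambda_1<2y_0$ or $\lambda_1\le128K/k$.

Put $m=\sum_{i\notin U}q_i=\sum_{i\in U}(1-q_i)$. By Lemma 1(b), the concavity of $v\sqrt{\ln(e/v)}$ on $(0,1]$, and $\ln(ev)\le2\ln(1+v)$,
$$\sum_{i\in U}g(z_i)\le4m\sqrt{\ln(ek/m)}\le6\,\omega(m).$$
By Lemma 1(a) and (3), any $n$ actions contribute at most $\sqrt8\min\{n,\sqrt{kn}\}\le4\omega(n)$ to $\Gamma$. Since $m\le r$, we get $\Gamma\le10\omega(r)$.

Under the last hypothesis, (4) gives $m\le N+128r/\lambda$, and therefore
$$\Gamma\le10\,\omega(N)+32r/\sqrt\lambda+6\,\omega(128r/\lambda).$$
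The last term is $O(r/\sqrt\lambda)$, because $\ln(1+k\lambda/r)\le H+\ln\lambda\le2\lambda$. □

*Proof of Theorem 1.* Write $G_A=G_{\mathbf{INF.M}}$ and $\Lambda=\lambda_{T+1}$. Consider the potential
$$\Phi(y)=k(\lambda+\mu\sigma)+\sigma\sum_iu(z_i)=\sum_iq_iy_i+\sigma\sum_i\psi(z_i).$$
Since $u(z)\ge(z-\mu)_+$, $\mu\ge-1/2$ and $\sigma\le\lambda$,
$$\Phi(y)\ge\sum_{i\in U}y_i\qquad\text{and}\qquad\Phi(y)\ge k\lambda/2.\tag{5}$$
By the two lemmas,
$$\Phi(y(1))\le ky_0+80\sqrt{\lambda_1}\,\omega(r)\le ky_0+CrH.\tag{6}$$
The last step uses $\omega(r)=r\sqrt{\ln(K/r)}$ and $\frac Kk\ln\frac Kr=\ln\frac Kr+\frac rk\ln(1+\frac kr)\le H$.

*Growth of the potential.* Join $y(1),\dots,y(T+1)$ by line segments. Along this path, all $y_i$ and $\lambda$ are nondecreasing. Differentiating, and using $\sum_iq_i=k$, we obtain
$$d\Phi=\sum_iq_i\,dy_i+\sum_i\psi(z_i)\,d\sigma,\qquad dz_i=\frac{dy_i}\sigma-\Big(\frac1\sigma+\frac{z_i}{2\lambda}\Big)d\lambda.\tag{7}$$
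The expression in parentheses equals $(y_i+\lambda)/(2\lambda\sigma)>0$, so $dz_i\le dy_i/\sigma$.

On the segment of step $t$, write $p_i=p_i(t)$. Then $z_i$ exceeds its initial value by at most $1/(8p_i\sqrt{\lambda_t})$. Lemma 1(a) and $p_i\lambda_t\ge8$ give $q_i^{-1/2}\ge\frac{15}{16}p_i^{-1/2}$, so $q_i\le2p_i$ throughout the segment. Hence $dq_i\le2p_ig(z_i)\,dy_i/\sigma$. Since $p_i\hat x_i(t)\le1$, the integrals over this segment satisfy
$$\int q_i\,dy_i\le p_i\hat x_i(t)+2\int g(z_i)\frac{dy_i}\sigma.\tag{8}$$

Next, $d\ln q_i=g(z_i)\,dz_i$. The sum $\sum_i\ln q_i$ is largest at the start of the path, where all $q_i$ are equal. Integrating over the whole path therefore gives
$$\sum_i\int g(z_i)\frac{dy_i}\sigma\le\int\sum_ig(z_i)\Big(\frac1\sigma+\frac{z_i}{2\lambda}\Big)d\lambda\le\int\Big(\frac{5\Gamma}{8\sqrt\lambda}+Ke^{-\lambda}\Big)d\lambda.\tag{9}$$
The second inequality applies Lemma 1(c) to the actions with $z_i>\sqrt\lambda$. The integral of $Ke^{-\lambda}$ is at most $Ke^{-\lambda_1}\le r$.

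We have $\sum_{t,i}p_i(t)\hat x_i(t)=G_A$, $\psi\le g$ and $d\sigma=4\,d\lambda/\sqrt\lambda$. Thus (6)–(9) yield
$$\Phi(y(T+1))\le ky_0+G_A+CrH+6\int\frac{\Gamma}{\sqrt\lambda}\,d\lambda.\tag{10}$$

*The final threshold.* Insert $\Gamma\le10\sqrt{kr}$ in (10), and use (5) and $rH\le K$. This gives
$$kE[\Lambda]\lesssim kH+K+E[G_A]+\sqrt{krE[\Lambda]}.$$
Solving for $E[\Lambda]$ and using Lemma 2,
$$E[\Lambda]\lesssim H+\frac{K+E[G_A]}k\lesssim\lambda_1\Big(1+\frac{E[G_A]}K\Big).\tag{11}$$

*Counting the competitors.* For a fixed number $\lambda>0$, let
$$W_i(\lambda)=\sum_{t\le T:\ \lambda_t\le\lambda}\hat x_i(t),\qquad N(\lambda)=|\{i\notin U:W_i(\lambda)>\lambda/4\}|.$$
At any point of the path with threshold $\lambda$, we have $y_i\le y_0+W_i(\lambda)$. For $\lambda\ge4y_0$, Lemma 2 therefore gives $\Gamma\lesssim\omega(N(\lambda))+r/\sqrt\lambda$. The part of the path with $\lambda<4y_0$ contributes $O(\omega(r)\sqrt{y_0})=O(rH)$ to (10). The term $r/\sqrt\lambda$ contributes $O(r\ln(\Lambda/\lambda_1))$, whose expectation is controlled by (11) and Jensen's inequality.

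The estimates are unbiased, so $E[\sum_{i\in U}y_i(T+1)]=ky_0+G(U)$. From (5) and (10) we conclude that, for every adversary,
$$R(U)\lesssim r\ln\frac{e(K+E[G_A])}r+E\int_0^\Lambda\frac{\omega(N(\lambda))}{\sqrt\lambda}\,d\lambda.\tag{12}$$
We may assume $E[G_A]\le G(U)$, since otherwise the theorem is trivial. It remains to bound the integral.

Let $i=i_j$. By Lemma 2, the terms of $8W_i(\lambda)/\lambda$ lie in $[0,1]$. Their conditional means sum to at most $8b_j/\lambda$ in every play. By the exponential moment bound, for every $\theta\ge0$,
$$P\{W_i(\lambda)>\lambda/4\}\le\exp\big((e^\theta-1)8b_j/\lambda-2\theta\big).$$
For $0<b_j\le\lambda/4$, take $e^\theta=\lambda/(4b_j)$. This bounds the probability by $\min\{1,(11b_j/\lambda)^2\}$, and that bound is trivial for other values of $b_j$. With $n(v)=|\{j:b_j>v\}|$, it follows that
$$E[N(\lambda)]\le\sum_{l\ge0}4^{-l}\,n\Big(\frac\lambda{22\cdot2^l}\Big).$$
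By Jensen's inequality, subadditivity, (3) and a change of variables, the last term of (12) is at most
$$\sum_{l\ge0}2^{-l}\sqrt{22\cdot2^l}\int_0^\infty\frac{\omega(n(v))}{\sqrt v}\,dv.$$
The series converges. The integral equals $2\sum_j(\omega(j)-\omega(j-1))\sqrt{b_j}$, which is at most $2\mathcal I(b)$ because $\omega(j)-\omega(j-1)\le\omega(j)/j$. □

Replacing all the totals outside the best set by the largest of them gives a bound in the form of (1).

**Corollary 1.** *For every assignment of rewards, the regret of **INF.M** is*
$$O\Big(r\sqrt{X_{k+1}\ln(K/r)}+r\ln\frac{e(K+G_{\max})}r\Big).$$
*It is always $O(\sqrt{KG_{\max}})$. If $k\le K/2$ or $G_{\max}\ge K$, then simultaneously for all $\gamma>0$,*
$$G_{\max}-E[G_{\mathbf{INF.M}}]\le\gamma G_{\max}+\frac{C(K-k)}\gamma.$$

*Proof.* By (3), $\sum_{j\le r}\omega(j)/j\le\omega(r)\sum_{j\le r}(rj)^{-1/2}\le2\omega(r)$, which proves the first bound. If $G_{\max}\ge K$, both of its terms are $O(\sqrt{rG_{\max}})$, since $kX_{k+1}\le G_{\max}$ and $\omega(r)\le\sqrt{kr}$. If $G_{\max}<K$, the regret is at most $G_{\max}\le\sqrt{KG_{\max}}$, and $K\le2r$ when $k\le K/2$. The inequality of arithmetic and geometric means gives the last claim. □

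## 5 Application to Sparse Rewards

Call an adversary *$s$-sparse*, where $s\in[K]$, if at most $s$ rewards are nonzero at each step. The algorithm does not need to know $s$.

**Theorem 2.** *Let $k\le K/2$. Against every $s$-sparse adversary, oblivious or adaptive, the regret of **INF.M** is*
$$O\Big(\sqrt{ksT\ln\frac{eK}{\max\{k,s\}}}+K\ln(eT)\Big).$$

*Proof.* Both $G_{\max}$ and $G_A$ are at most $\min\{k,s\}T$, so we may assume $\min\{k,s\}T\ge K$. Put $W=\sum_{t,i}\hat x_i(t)$ and $a=sT/K$. Then $E[W]\le sT$ and $\int_0^\infty N(\lambda)\,d\lambda\le4W$.

Split the integral in (12) at $a$. The bound $\omega(N)\le\sqrt{kN}$ and the Cauchy–Schwarz inequality give
$$\int_0^\Lambda\frac{\omega(N(\lambda))}{\sqrt\lambda}\,d\lambda\le2\sqrt{kKa}+2\sqrt{kW\ln(1+\Lambda/a)}.$$
The expectation of the right side is at most $2\sqrt{ksT}\big(1+\sqrt{\ln(1+E[\Lambda]/a)}\big)$. By (11), $E[\Lambda]/a\lesssim K/\max\{k,s\}$. □

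## 6 Lower Bounds on the Regret

Let $\mathcal I_0(b)$ be the part of the sum $\mathcal I(b)$ with $j\le k$.

**Theorem 3.** *Let $b$ be any profile with $b_1\le T$, and let $A$ be any algorithm, which may know $b$ and $T$.*

*(a) There are a set $U$ and an adaptive adversary respecting $b$ outside $U$ such that*
$$R(U)\ge c\,\mathcal I(b)-CrH.$$

*(b) There is a fixed assignment with $X_{k+j}\le b_j$ for all $j$ such that*
$$G_{\max}-E[G_A]\ge c\Big(\mathcal I_0(b)+\sqrt{k\textstyle\sum_{j>k}b_j}\Big)-CrH.$$

We use three constructions. Each draws all its randomness before the game, and this draw determines $U$ and the ordering of the other actions. It therefore suffices to bound the average of $R(U)$ over the draw.

The first construction runs copies of a standard full-information construction for different lengths of time (cf. [6, 10]).

**Lemma 3.** *Some fixed assignment respects $b$ outside a set $U$ and has $R(U)\ge c\,\mathcal I_0(b)-CrH$.*

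*Proof.* Put $k'=\lceil k/4\rceil$ and $m=\min\{r,k'\}$. For $j\le m$, let $d_j=1+\lfloor\frac12\log_2(k'/j)\rfloor$, which is within constant factors of $\ln(1+k/j)$. Then
$$\sum_{j\le m}(2^{d_j}-1)\le\sum_{j\le k'}\big(2\sqrt{k'/j}-1\big)\le3k'-2\le k.$$
Form disjoint groups of sizes $2^{d_1},\dots,2^{d_m}$. Of the remaining actions, $r-m$ always pay $0$ and the others always pay $1$.

Index group $j$ by $\{0,1\}^{d_j}$. Starting at step $1$, it runs for $d_j$ blocks of $\tau_j=\lfloor b_j/d_j\rfloor$ steps. At each step of its $a$th block, draw a fair bit. An action pays $1$ if its $a$th digit equals this bit, and $0$ otherwise. When the group finishes, one action with the least total pays $0$ from then on, and the others pay $1$. Let $U$ omit these $m$ worst actions and the $r-m$ zero actions. The profile is respected.

When $v$ groups are running, all but $r-v$ actions have conditional mean reward at least $1/2$. The actions that the player omits thus have expected total reward at least $\sum_jd_j\tau_j/2$ over the game.

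A sum of $\tau$ fair signs has expected absolute value at least $\sqrt{\tau/3}$, by Hölder's inequality and its second and fourth moments. So the worst action of group $j$ has expected total at most $d_j(\tau_j/2-\sqrt{\tau_j/12})$. The average of $R(U)$ is therefore at least
$$\sum_{j\le m}d_j\sqrt{\tau_j/12}\ge\frac1{\sqrt{12}}\sum_{j\le m}\big(\sqrt{b_jd_j}-d_j\big).$$
The terms of $\mathcal I_0(b)$ are nonincreasing, so the first $m$ make up at least a quarter of it. Finally, $\sum_jd_j\lesssim\ln\binom Kk\le rH$. □

For the other constructions, let $k\le K/2$ and $J=\lfloor\log_2(K/k)\rfloor$. An *elimination game* has phases $l=J,J-1,\dots,1$ of lengths $\tau_l\ge0$, with $\sum_l\tau_l\le T$. In phase $l$, exactly $k2^l$ actions are active, and all others pay $0$. Half of the active actions are eliminated at the end of the phase. The last $k$ survivors form $U$, and all rewards after the last phase are $0$.

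The difficulty is to give the same set $U$ an advantage in every phase without letting information about $U$ accumulate. We do this by redrawing the reward of an action only after the player has seen it. Using adaptivity to limit what can be learned about a favoured action also appears in [5], for a different feedback model and notion of regret.

**Lemma 4.** *Let $s_l\in[k2^l]$ and $\pi_l=s_l/(k2^l)$. Suppose that each phase has $\tau_l=0$ or $\pi_l\tau_l\ge2^l$. There is an adaptive elimination game, with eliminations fixed in advance and at most $s_l$ nonzero rewards per step of phase $l$, such that*
$$R(U)\ge\frac k{24}\sum_l\sqrt{2^l\pi_l\tau_l}.$$

*Proof.* Arrange the initially active actions in $k$ knockout tournaments. In phase $l$, they form $k2^{l-1}$ pairs. Put $h=\max\{1,\lceil2\sqrt{\pi_l\tau_l/2^l}\rceil\}$, and give each pair a fresh infinite sequence of fair signs. The first action of the pair survives if the partial sums reach $h$ before $-h$. Otherwise the second survives. These outcomes do not depend on the player.

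At each step, a fresh uniformly random set of $s_l$ active actions is *enabled*, and all other actions pay $0$. An enabled second action pays $1/2$. An enabled first action pays $(1+\xi)/2$, where $\xi$ is the earliest unused sign of its pair. The sign becomes used only when this action is both enabled and selected.

Fix a step of phase $l$. Condition on the player's randomness, the earlier phases, the past enabled sets and the signs used so far. Every active action has mean reward $\pi_l/2$, so the player gains at most $k\pi_l/2$ in expectation.

Call a pair *undecided* if the partial sums of its used signs have not reached $\pm h$. Suppose its current sum is $w$. Given its next sign $\xi$, its first action survives with probability $(w+\xi+h)/(2h)$. Hence
$$E[\xi\,\mathbf 1\{\text{the first action survives}\}]=\frac1{2h}.$$
For a decided pair this expectation is $0$. A survivor belongs to $U$ with probability $2^{1-l}$, independently of the current phase. If $D$ pairs are undecided, the conditional mean reward of $U$ is therefore
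$$\frac{k\pi_l}2+\frac{\pi_lD}{2^{l+1}h}.$$

At most $k\pi_l\tau_l$ signs are used in the phase in expectation. The second moments of the partial sums of used signs, stopped at $\pm h$, thus add up to at most $k\pi_l\tau_l$. So the expected number of decided pairs is at most $k\pi_l\tau_l/h^2\le k2^{l-2}$, and $E[D]\ge k2^{l-2}$.

Each step therefore contributes at least $k\pi_l/(8h)$ to the average of $R(U)$. In a nonempty phase $h\le3\sqrt{\pi_l\tau_l/2^l}$, and summing proves the claim. □

For an oblivious adversary we use the change of measure of [3], with one information budget shared by all phases.

**Lemma 5.** *Suppose that $\tau_1=0$ and that each phase has $\tau_l=0$ or $\tau_l\ge2^l$. Put $Q=\sum_l2^l\tau_l$. There is an oblivious elimination game with $R(U)\ge k\sqrt Q/20$.*

*Proof.* Assume $Q>0$. Eliminate a uniformly random half in each phase. In a nonempty phase $l$, put $\varepsilon_l=2^l/(8\sqrt Q)\le1/8$. Active actions have independent Bernoulli rewards, with mean $1/2+\varepsilon_l$ in $U$ and $1/2$ outside $U$.

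Let $I$ be uniform in $U$. Let $V$ be the sum of $\varepsilon_l$ over the steps at which $I$ is selected, and put $B=\sum_l\varepsilon_l\tau_l=\sqrt Q/8$. Then $0\le V\le B$, and the average of $R(U)$ is at least $k(B-E[V])$.

Let $P$ be the joint law of the eliminations, $I$ and the player's history. Let $P'$ be this law when $I$ has mean $1/2$ instead. Under $P'$, given the past, the current active set and $U\setminus\{I\}$, the action $I$ is uniform among $k2^l-k+1$ actions. It is therefore selected with probability at most $1/(2^l-1)$.

Since $l\ge2$, we get $E'[V]\le B/3$. The relative entropy from mean $1/2$ to mean $1/2+\varepsilon_l$ is at most $4\varepsilon_l^2$, so the chain rule gives
$$\mathrm{KL}(P'\|P)\le\sum_l\tau_l\,2^{1-l}\cdot4\varepsilon_l^2=\frac18.$$
By Pinsker's inequality, $E[V]\le B/3+B/4$, which proves the claim. □

*Proof of Theorem 3.* A fixed assignment that respects $b$ outside some set has $X_{k+j}\le b_j$ for all $j$. If $r\le k$, Lemma 3 thus proves both claims.

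Let $r>k$. Put $\beta_l=b_{k(2^l-1)}$ for $1\le l\le J$, $\beta_{J+1}=0$ and $\delta_l=\beta_l-\beta_{l+1}$. Take $\tau_l=\lfloor\delta_l\rfloor$ if $\delta_l\ge2^l$, and $\tau_l=0$ otherwise. Order the actions outside $U$ from the last eliminated to the first, followed by those that were never active. An action eliminated in phase $l$ has position at most $k(2^l-1)$ and total at most $\sum_{l'\ge l}\tau_{l'}\le\beta_l$. So these elimination games respect $b$.

Group the indices $j\ge k$ into the ranges $k(2^l-1)\le j<k(2^{l+1}-1)$. Using $\beta_l=\sum_{l'\ge l}\delta_{l'}$, $\delta_l\le\tau_l+2^l$ and $k\sum_l2^l\le4r$, we obtain
$$\mathcal I(b)-\mathcal I_0(b)\lesssim k\sum_l\sqrt{2^l\beta_l}\lesssim k\sum_l\sqrt{2^l\delta_l}\le k\sum_l\sqrt{2^l\tau_l}+4r.$$
Claim (a) follows by taking the better of Lemma 3 and Lemma 4 with $\pi_l=1$.

The same grouping gives
$$\sqrt{k\textstyle\sum_{j>k}b_j}\lesssim k\sqrt{\textstyle\sum_l2^l\delta_l}\le k\sqrt{\textstyle\sum_{l\ge2}2^l\tau_l}+k\sqrt{2b_k}+4r.$$
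Since $k\sqrt{b_k}\lesssim\mathcal I_0(b)$, claim (b) follows by taking the better of Lemma 3 and Lemma 5 with $\tau_1$ replaced by $0$. □

*Remark 1.* By the Cauchy–Schwarz inequality, the leading terms in (a) and (b) differ by a factor of at most $O(\sqrt{\ln(eK/k)})$. For a flat profile, both have order $r\sqrt{b_1\ln(K/r)}$. Hence the leading term of the first bound in Corollary 1 is optimal against oblivious adversaries as well.

Lemma 4 also shows that the logarithm in Theorem 2 is necessary.

**Theorem 4.** *Let $k\le K/2$ and $T\ge K^3$. The minimax regret against $s$-sparse adaptive adversaries is*
$$\Theta\Big(\sqrt{ksT\ln\frac{eK}{\max\{k,s\}}}\Big).$$

*Proof.* The upper bound follows from Theorem 2, since $K\ln(eT)\lesssim\sqrt T$.

For the lower bound, use phase $J$ and all phases with $k2^l\ge s$, and leave the others empty. The number $M$ of phases used satisfies
$$\max\Big\{1,\ \log_2\frac K{\max\{k,s\}}-1\Big\}\le M\le K.$$
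In each of them, take $\tau_l=\lfloor T/M\rfloor\ge K^2$ and $s_l=\min\{s,k2^l\}\ge s/2$. Then $\pi_l\tau_l\ge K\ge2^l$ and $2^l\pi_l\ge s/(2k)$. Lemma 4 gives regret at least $\sqrt{ksTM}/48$. □

Finally, any algorithm with a good worst-case guarantee needs the logarithmic term of Theorem 1.

**Proposition 1.** *Suppose that an algorithm has regret at most $B$ on every assignment of length $T$, where $B$ is a positive integer. Then on some assignment with $X_{k+1}=0$, its regret is at least $\frac r4\lfloor\log_4(T/(4B))\rfloor$.*

*Proof.* Let $k-1$ actions always pay $1$, one action pay $1/2$, and $r$ actions pay $0$. Fix a zero action $i$ and an integer $t$ with $4B\le t\le T/4$. Let $p$ be the probability that $i$ is selected during $(t,4t]$.

Change the assignment so that $i$ pays $1$ during $(t,4t]$ and all rewards vanish afterwards. This does not change $p$. The player now falls short of the best set by at least $t$ if it misses $i$ in that interval, and exceeds it by at most $t/2$ in any case. Thus $(1-p)t-pt/2\le B\le t/4$, so $p\ge1/2$.

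On the original assignment, each selection of a zero action costs at least $1/2$. Sum over the $r$ zero actions and over $t=4B,16B,\dots$. □

With $B=O(\sqrt{kKT})$ and $T\ge CK^3$, this lower bound is $\Omega(r\ln T)$, although $\mathcal I(b)=0$.

## 7 Concluding Remarks

We have bounded the regret with multiple plays by the total rewards of the actions outside the best set, and shown that the bound is optimal for every profile against adaptive adversaries. Table 1 compares it with earlier bounds. We have not optimized the absolute constants.

**Table 1.** Leading terms of regret bounds, with $r=K-k$.

| Algorithm | Leading term |
|---|---|
| **Exp3.M** [15], tuned | $\sqrt{KG_{\max}\ln(K/k)}$ |
| Tsuchiya, Ito and Honda [14] | $\sqrt{KG_{\max}\ln T}$ |
| Minimax algorithms [2, 17] | $r\sqrt{T\ln(K/r)}$ |
| **INF.M**, Corollary 1 | $r\sqrt{X_{k+1}\ln(K/r)}\le\sqrt{rG_{\max}}$ |
| **INF.M**, Theorem 1 | $\sum_{j\le r}\sqrt{X_{k+j}\ln(1+k/j)}$ |

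We leave open whether a player can close the gap between the two parts of Theorem 3 when the adversary is known to be oblivious. The same question remains for the logarithm in Theorem 4.

## References

1. Audibert, J.-Y., Bubeck, S.: Regret bounds and minimax policies under partial monitoring. Journal of Machine Learning Research 11 (2010)
2. Audibert, J.-Y., Bubeck, S., Lugosi, G.: Regret in online combinatorial optimization. Mathematics of Operations Research 39, 31–45 (2014)
3. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM Journal on Computing 32, 48–77 (2002)
4. Auer, P., Cesa-Bianchi, N., Gentile, C.: Adaptive and self-confident on-line learning algorithms. Journal of Computer and System Sciences 64 (2002)
5. Bacchiocchi, F., Cesari, T., Colomboni, R.: An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231 (2026)
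6. Ben-David, S., Pál, D., Shalev-Shwartz, S.: Agnostic online learning. In: COLT (2009)
7. Bubeck, S., Cohen, M.B., Li, Y.: Sparsity, variance and curvature in multi-armed bandits. In: ALT (2018)
8. Bubeck, S., Sellke, M.: First-order Bayesian regret analysis of Thompson sampling. In: ALT (2020)
9. Gandhi, R., Khuller, S., Parthasarathy, S., Srinivasan, A.: Dependent rounding and its applications to approximation algorithms. Journal of the ACM 53(3) (2006)
10. Koolen, W.M., Warmuth, M.K., Kivinen, J.: Hedging structured concepts. In: COLT (2010)
11. Kwon, J., Perchet, V.: Gains and losses are fundamentally different in regret minimization: the sparse case. Journal of Machine Learning Research 17 (2016)
12. Lattimore, T., Kveton, B., Li, S., Szepesvári, C.: TopRank: a practical algorithm for online stochastic ranking. In: NeurIPS (2018)
13. Negrea, J., Bilodeau, B., Campolongo, N., Orabona, F., Roy, D.M.: Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. In: NeurIPS (2021)
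14. Tsuchiya, T., Ito, S., Honda, J.: Further adaptive best-of-both-worlds algorithm for combinatorial semi-bandits. In: AISTATS, pp. 8117–8144 (2023)
15. Uchiya, T., Nakamura, A., Kudo, M.: Algorithms for adversarial bandit problems with multiple plays. In: ALT (2010)
16. Zhang, M.: Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457 (2026)
17. Zimmert, J., Luo, H., Wei, C.-Y.: Beating stochastic and adversarial semi-bandits optimally and simultaneously. In: ICML (2019)
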